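# WHEN IS FAIRNESS THROUGH MATCHING FAIR WITHIN GROUPS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness Through Matching (FTM) obtains group fairness by giving equal scores to individuals matched by the optimal transport (OT) map. One of its aims is to treat members of the same group fairly as well. We determine when the two requirements are compatible. We ask only for a weak form of within-group fairness: someone who is at least as good as another member of their group in every feature should not score lower. With one or two features, a non-constant model meeting both requirements always exists. With $d\ge3$ features, for any continuous positive density of one group and a generic such density of the other, only constant models do. The transition has an exact location: all $L$-bi-Lipschitz OT maps admit a non-constant model if and only if $L\le(\sqrt d+1)/(\sqrt d-1)$. Above this value, failure occurs for densities that are arbitrarily close in the supremum norm. Finally, the conflict disappears once optimality is relaxed. Increasing the largest matching distance by a factor $O(\sqrt d)$ yields a model that meets both requirements exactly and approximates the sum of the features, and the order $\sqrt d$ is necessary.

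## 1 INTRODUCTION

A model can satisfy demographic parity while treating individuals badly, for instance by preferring the less qualified members of one group (Dwork et al., 2012). The FTM paper (Anonymous; journal version: Kim et al., 2025) traces such behavior to the *matching function* of the model, the transport map that pairs equally scored individuals from the two groups. It recommends models whose matching function is close to the OT map.

Theorem 3.2 of that paper supports this recommendation for within-group fairness. It shows that the fitted model keeps the order of two members of a group whose scores differ by enough relative to their matching distances. Other pairs may be reversed. This leaves a basic question open: is there any non-constant model that treats OT-matched individuals equally and is fair within groups?

We answer this question for *monotone* models, which never score an individual below someone in the same group whom they dominate in every feature. Either requirement is easy to meet alone. Together they let comparisons pass back and forth between the groups, and the resulting chains can lead from the best applicant to the worst.

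**Main contributions**

1. We characterize the matchings that admit a monotone model without ties (Proposition 2.1), and prove that the OT map always does when $d\le2$ (Theorem 3.1).

2. For $d\ge3$, we prove that generic continuous densities admit only constant models. A quantitative version covers approximate fairness and estimated OT maps (Theorem 3.2).

3. We find the exact bi-Lipschitz constant at which this collapse becomes possible (Theorem 3.3).

4. We give a re-matching procedure that reconciles the two requirements, with an increase in matching distance of optimal order (Theorem 3.4).

### 1.1 Related works and backgrounds

**Within-group fairness** Cole & Williamson (2019) observe that fair classifiers can be non-monotone and propose monotonicity as a fairness requirement. Okati et al. (2023) study a related notion for screening. The optimal regressor under demographic parity preserves order within groups (Chzhen et al., 2020; Le Gouic et al., 2020), although this can fail when the sensitive attribute is unavailable (Divol & Gaucher, 2024). Our negative results concern all models, including those that use the sensitive attribute.

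**OT maps and order** OT maps serve as counterfactuals in Black et al. (2020) and De Lara et al. (2024), and are often viewed as the multivariate form of rank preservation. De Lara & Ganassali (2025) question this view by comparing several notions of monotone matching. Luo & Yang (2026) note that sorting by a scalar score need not agree with optimal matching. To our knowledge, no earlier work decides whether *some* increasing score agrees with it.

### 1.2 Preliminaries

**Notations** Let $\mathcal X=[0,1]^d$, with interior $\mathcal X^\circ$, and let $\mathbf 1=(1,\dots,1)$. We write $x\le x'$ for the coordinatewise order, and $x<x'$ when every coordinate increases strictly. The groups $s\in\{0,1\}$ have distributions $\mathcal P_s$ on $\mathcal X$ with densities $p_s$. Let $\mathcal D$ be the set of continuous, strictly positive probability densities on $\mathcal X$. With the supremum norm it is a Baire space.

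**Fairness measures** A model $f$ is a pair of Borel functions $f_0,f_1:\mathcal X\to\mathbb R$. For a probability measure $\pi$ on $\mathcal X^2$, its Matched Demographic Parity is
$$\Delta\mathrm{MDP}(f;\pi)=\int|f_0(x)-f_1(y)|\,d\pi(x,y).$$
We call $f$ **$\pi$-fair** if this is zero. A matching function is a map $T$ with $T_\#\mathcal P_0=\mathcal P_1$, identified with the coupling $(\mathrm{id},T)_\#\mathcal P_0$.

A model is **monotone** if $x\le x'$ implies $f_s(x)\le f_s(x')$ for both $s$. It is **constant** if it takes a single value on $\mathcal X^\circ\times\{0,1\}$. The FTM paper asks a model to preserve comparisons on which the Bayes scores of both groups agree. Whenever those scores increase strictly in each feature, this implies monotonicity. Our negative results therefore apply to all such tasks at once.

**OT map** We use three standard facts.

- (OT1) The quadratic cost has a unique optimal coupling $\pi^\star$. It is given by a map $T^\star=\nabla\varphi$ with $\varphi$ convex on $\mathbb R^d$, whose inverse is the OT map from $\mathcal P_1$ to $\mathcal P_0$. Any matching function that is the gradient of a convex function on $\mathcal X^\circ$ equals $T^\star$ (Brenier, 1991).
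- (OT2) $\pi^\star$ depends weakly continuously on $(\mathcal P_0,\mathcal P_1)$ (Villani, 2008, Theorem 5.20).
- (OT3) If $p_0,p_1\in\mathcal D$ are smooth, then $\nabla\varphi$ is a smooth diffeomorphism of $\mathcal X^\circ$ that extends continuously to $\mathcal X$, and $p_1(\nabla\varphi)\det D^2\varphi=p_0$ (Caffarelli, 1992a;b).

## 2 Dominance chains

For matched pairs $z=(x,y)$ and $z'=(x',y')$, write
$$z\to z'\quad\text{if}\quad x<x'\ \text{ or }\ y<y'.$$
A **chain** is a sequence $z_0\to\cdots\to z_m$ with $m\ge1$. It is a **cycle** if $z_m=z_0$. A fair model gives one score to each pair, and monotonicity prevents this score from decreasing along a chain. Proposition 2.1, proved in Section B.1, shows that cycles are the only obstruction to ranking without ties.

**Proposition 2.1.** *Let $\pi$ be a coupling of $\mathcal P_0$ and $\mathcal P_1$.*

*(a) There is a monotone $\pi$-fair model with an atomless score distribution if and only if $\operatorname{supp}\pi$ contains no cycle.*

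*(b) Let $(x_0,y_0)\to\cdots\to(x_m,y_m)$ be a chain in $\operatorname{supp}\pi$, and let $a,b\in\mathcal X$ satisfy $a<x_0$ and $x_m<b$. There are $C<\infty$ and a weak neighborhood $\mathcal N$ of $\pi$ such that*
$$f_0(a)-f_0(b)\le C\,\Delta\mathrm{MDP}(f;\pi')$$
*for all monotone $f$ and all $\pi'\in\mathcal N$.*

## 3 Within-group fairness through the optimal matching

We begin with an example (Section 3.1), determine when the OT map admits monotone models (Section 3.2), and show how to repair a matching (Section 3.3). The proofs are in Section B.

### 3.1 An example of a problematic matching function

Consider four types of applicants in each group, with four marks out of 15.

| $j$ | $x_j$ (group 0) | $y_j$ (group 1) |
|---|---|---|
| 0 | (1, 4, 7, 10) | (5, 8, 11, 14) |
| 1 | (14, 5, 8, 11) | (10, 1, 4, 7) |
| 2 | (7, 10, 1, 4) | (11, 14, 5, 8) |
| 3 | (8, 11, 14, 5) | (4, 7, 10, 1) |

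Let $\mathcal P_0$ and $\mathcal P_1$ be uniform on equal small balls around the points $x_j/15$ and $y_j/15$, respectively. Since $\|x_j-y_j\|^2=64$ and $\|x_i-y_j\|^2\ge108$ for $i\ne j$, the OT map matches equal types. However,
$$x_0<x_1,\qquad y_1<y_2,\qquad x_2<x_3,\qquad y_3<y_0.$$
Thus every monotone $\pi^\star$-fair model gives almost everyone the same score.

A small tolerance helps little. Let $f$ be monotone with $\Delta\mathrm{MDP}(f;\pi^\star)=\delta$, and let $X,X'\sim\mathcal P_0$ be independent. Follow the cycle from $X$ to $X'$ through random members of the intermediate types. This passes between $f_0$ and $f_1$ at most once per type, at a total expected cost of at most $4\delta$. Hence $\mathbb E|f_0(X)-f_0(X')|\le8\delta$.

### 3.2 MDP with monotone models

No such example exists in the plane.

**Theorem 3.1** (Compatibility for two features)**.** *If $d\le2$, then for any densities $p_0,p_1$ there is a monotone $\pi^\star$-fair model whose score is uniform on $[0,1]$ in both groups.*

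With a third feature, collapse becomes generic.

**Theorem 3.2** (Generic collapse)**.** *Let $d\ge3$ and fix any $p_1\in\mathcal D$. For each $\kappa\in(0,1/2)$ there is an open dense set $\mathcal O_\kappa\subset\mathcal D$ with the following property. For every $p_0\in\mathcal O_\kappa$, there are $C<\infty$ and a weak neighborhood $\mathcal N$ of $\pi^\star$ such that*
$$\sup_{x,x'\in[\kappa,1-\kappa]^d}|f_0(x)-f_0(x')|\le C\,\Delta\mathrm{MDP}(f;\pi)\tag{1}$$
*for all monotone $f$ and all $\pi\in\mathcal N$. Consequently, for all $p_0$ in a dense $G_\delta$ subset of $\mathcal D$, every monotone $\pi^\star$-fair model is constant.*

The neighborhood $\mathcal N$ contains every map into $\mathcal X$ that is sufficiently close to $T^\star$ in $L^2(\mathcal P_0)$. In particular, it contains the restricted classes $\mathcal T_{s,0}(\gamma)$ of the FTM paper for small $\gamma$. Both $C$ and $\mathcal N$ depend on $\kappa$ and on the densities.

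We next ask how much the OT map must distort distances for collapse to occur. Call $T$ *$L$-bi-Lipschitz* if $L^{-1}\|x-x'\|\le\|T(x)-T(x')\|\le L\|x-x'\|$, and put
$$L_d=\frac{\sqrt d+1}{\sqrt d-1}.$$

**Theorem 3.3** (Exact threshold)**.** *Let $d\ge3$.*

*(a) If $p_0,p_1\in\mathcal D$ and $T^\star$ is $L$-bi-Lipschitz with $L\le L_d$, then the following model is monotone, $\pi^\star$-fair and non-constant:*
$$f_0(x)=\frac{\langle\mathbf 1,x+T^\star(x)\rangle}{2d},\qquad f_1(y)=\frac{\langle\mathbf 1,(T^\star)^{-1}(y)+y\rangle}{2d}.\tag{2}$$

*(b) Let $L>L_d$, $\epsilon>0$ and $p_1\equiv1$. There is $p_0\in\mathcal D$, smooth on $\mathcal X^\circ$ and with $\|p_0-p_1\|_\infty<\epsilon$, such that $T^\star$ is $L$-bi-Lipschitz and every monotone $\pi^\star$-fair model is constant.*

Model (2) is the population FTM solution for squared loss and equal group sizes when the Bayes score is the average feature. Up to $L_d$ this one model always works, and beyond $L_d$ there may be no non-constant model at all. The threshold falls quickly with dimension: $L_3\approx3.73$ and $L_{100}=11/9$.

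The supremum norm in Theorem 3.2 cannot be replaced by a Hölder norm. Let $p_1\equiv1$ and let $p_0$ be close to $1$ in $C^\alpha$, with $0<\alpha<1$. Reflect $p_0$ evenly to $(\mathbb R/2\mathbb Z)^d$. The implicit function theorem gives a small $C^{2,\alpha}$ solution of $\det(I+D^2u)=p_0$ that is even in each variable. Then $x+\nabla u$ preserves $\mathcal X$ and equals $T^\star$, so Theorem 3.3(a) applies.

### 3.3 Re-matching algorithm

Let $g$ be a target score that is $\Lambda$-Lipschitz and satisfies
$$g(x')-g(x)\ge\|x'-x\|\quad\text{whenever }x\le x'.\tag{3}$$
Every $C^1$ score on $\mathcal X$ with positive partial derivatives satisfies (3) after rescaling. The sum $g(x)=\langle\mathbf 1,x\rangle$ satisfies it with $\Lambda=\sqrt d$.

Take any coupling $\pi$ with $\|x-y\|\le r$ almost surely, where $r>0$. Set $w=\Lambda r$, and choose cutoffs $t_k=5wk$, $k\in\mathbb Z$, for group 0.

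**(STEP 1)** For each $k$, find a variable cutoff $a_k$ for group 1 by minimizing
$$J_k(a)=\int\Big[(a(y)-g(y))_+-a(y)\,\mathbb I(g(x)\le t_k)\Big]d\pi(x,y)\tag{4}$$
over $\frac12$-Lipschitz functions $a:\mathcal X\to[t_k-w,t_k+w]$.

**(STEP 2)** Collect the pairs in which only $x$ exceeds its $k$th cutoff, and those in which only $y$ does. Couple the two collections so as to minimize the mean distance between their $y$-members, and swap those members.

**Theorem 3.4** (Compatibility after re-matching)**.** *In every dimension there are a matching function $T$ and a monotone model $f$ such that*
$$\Delta\mathrm{MDP}(f;T)=0,\qquad\|T(x)-x\|\le6\Lambda r\ \text{ a.s.},\qquad\|f_s-g\|_\infty\le4\Lambda r\quad(s=0,1).$$
*For $g=\langle\mathbf 1,\cdot\rangle$ and $d>64$, the bound $6\sqrt d\,r$ cannot be replaced by $\sqrt d\,r/8$, even if the last bound is replaced by any fixed multiple of $r$.*

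This model has exact strong demographic parity and respects dominance within groups. It also satisfies $|f_0(x)-f_1(x)|\le8\Lambda r$ at every $x$.

### 3.4 Closely related approaches

**Quantile post-processing** Replacing an increasing score by its within-group quantile gives a monotone model with demographic parity. It does not control the distance between the individuals it matches. The obstruction in Section 3.2 thus comes from the matching constraint, and the content of Theorem 3.4 is its distance bound.

**Revealed preference** With two goods, the weak axiom of revealed preference excludes cycles (Rose, 1958), while with three it does not (Gale, 1960). Theorem 3.1 rests on the classical idea associated with this dichotomy, that line fields in the plane are integrable.

**Convex integration** The averaging argument in Section A adapts convex integration (Nash, 1954; Gromov, 1986). Changing a Hessian along a curve while keeping an open constraint is related to the local flexibility studied by Bär & Hanke (2022). We prove the statements we need directly.

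## 4 Concluding remarks

With three or more features, OT matching and within-group fairness are generically incompatible, but matching *nearby* individuals remains compatible with within-group fairness. This suggests choosing the matching together with the score.

Our genericity is topological, so it does not say how large $C$ in (1) is for a given dataset. Theorem 3.4 controls the largest matching distance. We leave open whether a comparable result holds for the mean squared distance.

## References

Anonymous. Fairness through matching for better group fairness. Manuscript under double-blind review.

C. Bär and B. Hanke. Local flexibility for open partial differential relations. *Comm. Pure Appl. Math.*, 2022.

E. Black, S. Yeom, and M. Fredrikson. FlipTest: Fairness testing via optimal transport. In *FAT\**, 2020.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

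L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 1992a.

L. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.*, 1992b.

E. Chzhen, C. Denis, M. Hebiri, L. Oneto, and M. Pontil. Fair regression with Wasserstein barycenters. In *NeurIPS*, 2020.

G. Cole and S. Williamson. Avoiding resentment via monotonic fairness. arXiv:1909.01251, 2019.

L. De Lara and L. Ganassali. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027, 2025.

L. De Lara, A. González-Sanz, N. Asher, L. Risser, and J.-M. Loubes. Transport-based counterfactual models. *JMLR*, 2024.

V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In *ITCS*, 2012.

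D. Gale. A note on revealed preference. *Economica*, 1960.

M. Gromov. *Partial Differential Relations*. Springer, 1986.

K. Kim, I. Kong, J. Lee, M. Chae, S. Park, and Y. Kim. Fairness through matching. arXiv:2501.02793, 2025.

T. Le Gouic, J.-M. Loubes, and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

L. Luo and J. Yang. From cone geometry to Monge structure: Local defects and global regret in high-dimensional optimal transport. arXiv:2606.04695, 2026.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.

N. Okati, S. Tsirtsis, and M. Gomez Rodriguez. On the within-group fairness of screening classifiers. In *ICML*, 2023.

H. Rose. Consistency of preference: The two-commodity case. *Rev. Econ. Stud.*, 1958.

C. Villani. *Optimal Transport: Old and New*. Springer, 2008.

## A Theoretical tools

This section builds chains by perturbing a convex potential while keeping its Hessian in a prescribed set. Throughout, $d\ge3$, $\mathcal U$ is an open set of symmetric positive definite matrices, and **$\xi$ denotes a vector with at least one positive coordinate**. For every such $\xi$ there is a vector $\eta>0$ with $\langle\xi,\eta\rangle>0$. For every $v\neq0$ there is such a $\xi$ with $\langle\xi,v\rangle>0$.

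### A.1 Mathematical definitions

Write $q_A(x)=\frac12\langle x,Ax\rangle$, and define the open slab
$$S_\xi(a,b)=\{x:\langle\xi,a\rangle<\langle\xi,x\rangle<\langle\xi,b\rangle\}.$$
A *$\psi$-chain* is a sequence of nodes $x_0,\dots,x_m$ such that the pairs $(x_j,\nabla\psi(x_j))$ form a chain. This property survives adding an affine function to $\psi$ or multiplying $\psi$ by a positive number. For $h>0$, the rescaling $\psi\mapsto h^2\psi((\cdot-a)/h)$ carries chains to chains and preserves the set of Hessians.

**Definition A.1** (Gadget)**.** Let $A\in\mathcal U$ and $\langle\xi,v\rangle>0$. A *$\xi$-gadget* for $(A,v)$ consists of

- a function $u\in C_c^\infty(S_\xi(0,v))$ with $A+D^2u\in\mathcal U$ everywhere, and
- a $(q_A+u)$-chain from $0$ to $v$ whose other nodes lie in $S_\xi(0,v)$.

Let $\mathcal G_\xi$ be the set of pairs $(A,v)$ that have a $\xi$-gadget, and let $\mathcal G=\bigcup_\xi\mathcal G_\xi$.

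These sets are open, because the same function and inner nodes work for nearby pairs. They are invariant under positive scaling of $v$. Taking $u=0$ shows that $(A,v)\in\mathcal G$ whenever $v>0$ or $Av>0$.

For $v\ne0$ we also use the symmetric matrix
$$M(v,r)=\frac{rv^\top+vr^\top}{\|v\|^2}-\frac{\langle r,v\rangle\,vv^\top}{\|v\|^4}.$$
It is smooth in $(v,r)$ and satisfies $M(v,r)v=r$ and $M(v,0)=0$.

### A.2 Technical lemmas

**Lemma A.2** (Insertion along a curve)**.** *Let $\varphi$ be smooth near a $C^1$ curve $c:[0,1]\to\mathbb R^d$, with $(D^2\varphi(c(t)),c'(t))\in\mathcal G_\xi$ for all $t$. For small $\epsilon>0$, let $\Omega$ be the intersection of $S_\xi(c(0),c(1))$ with the open $\epsilon$-neighborhood of the curve. There is $u\in C_c^\infty(\Omega)$ with $\|\nabla u\|_\infty<\epsilon$ and $D^2(\varphi+u)\in\mathcal U$ on $\operatorname{supp}u$, together with a $(\varphi+u)$-chain from $c(0)$ to $c(1)$ whose other nodes lie in $\Omega$.*

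*Proof.* For $0\le t<t+h\le1$, put
$$\varphi_{t,h}(x)=\frac{\varphi(c(t)+hx)-\varphi(c(t))-h\langle\nabla\varphi(c(t)),x\rangle}{h^2},\qquad v_{t,h}=\frac{c(t+h)-c(t)}h.$$
As $(t,h)\to(t_0,0)$, we have $v_{t,h}\to c'(t_0)$, and $\varphi_{t,h}\to q_{D^2\varphi(c(t_0))}$ in $C^2$ on compact sets. So a gadget chosen at $t_0$ keeps its defining properties, with $\varphi_{t,h}$ and $v_{t,h}$ in place of $q_A$ and $v$, for all $(t,h)$ near $(t_0,0)$. By compactness, finitely many gadgets serve all $t$ and all small $h$.

Take $h=1/n$, let $u_j$ be a gadget serving $t=jh$, and set
$$u(x)=\sum_{j=0}^{n-1}h^2u_j\big((x-c(jh))/h\big).$$
The support and inner nodes of the $j$th term lie in $S_\xi(c(jh),c(jh+h))$. These slabs are disjoint, so the terms do not interact and the chains concatenate. All supports and nodes are within $O(h)$ of the curve, and $\|\nabla u\|_\infty=O(h)$. □

**Lemma A.3** (Thin chains give gadgets)**.** *Let $A\in\mathcal U$ and $v'<v$, with $\langle\xi,v'\rangle>0$ and $\langle\xi,v-v'\rangle>0$. Suppose that for every $\epsilon>0$ there are $u\in C_c^\infty$ with $A+D^2u\in\mathcal U$ and a $(q_A+u)$-chain from $0$ to $v'$, whose support and nodes lie within $\epsilon$ of the segment $[0,v']$. Then $(A,v)\in\mathcal G_\xi$.*

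*Proof.* Translate $u$ and the chain by $\eta=(v-v')/2$. The segment $[\eta,v-\eta]$ lies in $S_\xi(0,v)$, and so does a small neighborhood of it. Add the steps $0<\eta$ and $v-\eta<v$. □

**Lemma A.4** (Convexity)**.** *(a) If $(A,v)\in\mathcal G$ and $\langle\xi,v\rangle>0$, then $(A,v)\in\mathcal G_\xi$. (b) For each $A\in\mathcal U$, the set $\{v:(A,v)\in\mathcal G\}\cup\{0\}$ is a convex cone.*

*Proof.* (a) Let $(A,v)\in\mathcal G_{\xi'}$. Choose $\eta>0$ with $\langle\xi,\eta\rangle>0$, so small that $v'=v-\eta$ satisfies $(A,v')\in\mathcal G_{\xi'}$ and $\langle\xi,v'\rangle>0$. Apply Lemma A.2 with $\xi'$ to $q_A$ along $[0,v']$, and then apply Lemma A.3.

(b) Let $(A,v_1),(A,v_2)\in\mathcal G$. If $v_1,v_2$ are linearly dependent, their sum is a nonnegative multiple of one of them. Otherwise, take a vector whose inner product with both is $1$. Since $d\ge3$, some vector orthogonal to both has a positive coordinate. Adding a large multiple of it gives a permitted $\xi$ with $\langle\xi,v_1\rangle=\langle\xi,v_2\rangle=1$. By (a), both pairs have $\xi$-gadgets. Placed end to end, these form a $\xi$-gadget for $(A,v_1+v_2)$. □

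**Lemma A.5** (Averaging)**.** *Let $A\in\mathcal U$ and $v\ne0$. Suppose that smooth loops $(A_n,v_n):\mathbb R/\mathbb Z\to\mathcal G$ converge in $C^2$ to the constant $(A,v)$ and satisfy*
$$\int_0^1v_n\,dt=v,\qquad\int_0^1A_nv_n\,dt=Av.$$
*Then $(A,v)\in\mathcal G$.*

*Proof.* Fix $\xi$ with $\langle\xi,v\rangle>0$, and $\eta>0$ with $\langle\xi,\eta\rangle>0$. For $\theta_n>0$, define the following objects, suppressing their dependence on $n$:
$$v'=v-\theta_n\eta,\qquad c(t)=\int_0^t(v_n-\theta_n\eta),\qquad B(t)=A_n(t)-A+M\Big(v',\ \theta_n\int_0^1(A_n-A)\eta\Big).$$
Then $c(t+1)=c(t)+v'$ and $\int_0^1Bc'\,dt=0$. Since $\mathcal G$ is open, we can take $\theta_n\to0$ so fast that $(A+B(t),c'(t))\in\mathcal G$ for all $t$. For large $n$ we have $\langle\xi,c'\rangle\ge\langle\xi,v\rangle/2$, so these pairs lie in $\mathcal G_\xi$ by Lemma A.4(a).

We now realize $B$ as a Hessian along $c$. Put
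$$b(t)=b_0+\int_0^tBc',\qquad a(t)=\int_0^t\langle b,c'\rangle,$$
where $b_0$ is the multiple of $v'$ that makes $a(1)=0$. The functions $a,b,B$ are periodic and tend to zero in $C^2$ as $n\to\infty$.

The map $(t,z)\mapsto c(t)+z$ is a diffeomorphism from $\mathbb R\times\xi^\perp$ onto $\mathbb R^d$. The first two derivatives of its inverse are bounded uniformly for large $n$. For a positive integer $N$, let $\chi(t,z)$ be a smooth cutoff that equals $1$ near $[0,N]\times\{0\}$, is supported within distance $1$ of this set, and has $C^2$ norm bounded independently of $N$. Define
$$\psi(c(t)+z)=\chi(t,z)\Big[a(t)+\langle b(t),z\rangle+\tfrac12\langle z,B(t)z\rangle\Big].$$
Then $\|D^2\psi\|_\infty\to0$ as $n\to\infty$, uniformly in $N$. Fix $n$ so large that $A+D^2\psi\in\mathcal U$ everywhere.

For $t\in[0,N]$, differentiating in $t$ and $z$ gives $\nabla\psi(c(t))=b(t)$. Differentiating this identity gives $D^2\psi(c(t))c'(t)=B(t)c'(t)$. The symmetric forms $D^2\psi(c(t))$ and $B(t)$ also agree on $\xi^\perp\times\xi^\perp$, so they are equal.

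Lemma A.2 therefore applies to $q_A+\psi$ along $c|_{[0,N]}$. It gives a compactly supported perturbation of $q_A$, with all resulting Hessians in $\mathcal U$, and a chain from $0$ to $Nv'$. The support and nodes lie within a distance of $[0,Nv']$ that is bounded independently of $N$. Rescale by $1/N$, let $N$ grow, and apply Lemma A.3. □

For $1<L\le\infty$ and $\epsilon>0$, let $\mathcal U_{L,\epsilon}$ consist of the symmetric matrices with spectrum in $(1/L,L)$ and $|\log\det A|<\epsilon$.

**Lemma A.6** (Chains in every direction)**.** *Let $\mathcal U=\mathcal U_{L,\epsilon}$ with $L>L_d$.*

*(a) $(I,v)\in\mathcal G$ for every $v\ne0$.*

*(b) If $L=\infty$, then $(A,v)\in\mathcal G$ for every $A\in\mathcal U$ and $v\ne0$.*

*Proof.* (a) Put $k=(L-1)/(L+1)$, with $k=1$ if $L=\infty$. The assumption says that $k>1/\sqrt d$. Fix a coordinate vector $e_i$, and let
$$n_i=\frac{\mathbf 1-e_i}{d-1},\qquad v(s)=e_i-sn_i,\qquad\Delta=\{(s,t):s,t\ge-\theta,\ s+t\le2+4\theta\}.$$
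On the triangle $\Delta$, writing $\mu=(s+t)/2\in[-\theta,1+2\theta]$, we have
$$\rho(s,t):=\frac{\|v(t)-v(s)\|}{\|v(t)+v(s)\|}\le\frac{\mu+\theta}{\sqrt{d-1+\mu^2}}.$$
For $\theta=0$ the maximum of the right side is $1/\sqrt d$. Fix $\theta>0$ so small that $\rho<k$ on $\Delta$.

Let $E(s,t)$ be the symmetric trace-free matrix that vanishes on $\{e_i,n_i\}^\perp$ and sends $v(t)+v(s)$ to $v(t)-v(s)$. If we identify $\operatorname{span}(e_i,n_i)$ isometrically with $\mathbb C$, it acts there by
$$\zeta\mapsto\frac{v(t)-v(s)}{\overline{v(t)+v(s)}}\,\bar\zeta.$$
So it is smooth in $(s,t)$ and has eigenvalues $\pm\rho$ on this plane. The matrix $A(s,t)=(I+E)(I-E)^{-1}$ has determinant $1$, lies in $\mathcal U$, and satisfies
$$A(s,t)v(s)=v(t),\qquad A(s,s)=I.$$

Let $Z$ be the compact set of $(s,t)\in\Delta$ with $(A(s,t),v(s))\notin\mathcal G$. Since $v(-\theta)>0$, it misses the sides $s=-\theta$ and $t=-\theta$. We claim that $(1+\theta,1+\theta)\notin Z$.

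Suppose otherwise. Let $\Phi(s,t)=\beta(s-t)^2-(s+t)$, with $\beta>0$ so small that $\Phi<-2-2\theta$ on the third side of $\Delta$. The maximum $\Phi_0$ of $\Phi$ on $Z$ is at least $-2-2\theta$, so it is attained at an interior point $(s_0,t_0)$ of $\Delta$. For small $\sigma>0$, define a loop $(s(\tau),t(\tau))$ by
$$s-t=s_0-t_0+\sigma\cos2\pi\tau,\qquad s+t=\beta(s-t)^2-\Phi_0-\beta\sigma^2/2.$$
This loop has mean $(s_0,t_0)$ and converges to that point in $C^2$ as $\sigma\to0$. Along it $\Phi=\Phi_0+\beta\sigma^2/2$, so it avoids $Z$. Both $v(s)$ and $A(s,t)v(s)=v(t)$ are affine in $(s,t)$, so the averaging conditions of Lemma A.5 hold. Hence $(s_0,t_0)\notin Z$, a contradiction.

Thus $(I,e_i-(1+\theta)n_i)\in\mathcal G$ for every $i$. These $d$ vectors sum to $-\theta\mathbf 1$. The convex cone of Lemma A.4(b) therefore contains $-\mathbf 1$ and all positive vectors, so it is $\mathbb R^d$.

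(b) We first show that membership in $\mathcal G$ depends only on $(v,Av)$. For $\langle v,w\rangle>0$, consider the fiber $\{A\in\mathcal U:Av=w\}$. In an orthonormal basis starting with $v/\|v\|$, the first row and column of $A$ are fixed. The rest is determined by the Schur complement $S$, which is any positive definite matrix with
$$\big|\operatorname{tr}\log S+\log(\langle v,w\rangle/\|v\|^2)\big|<\epsilon.$$
This is a convex condition on $\log S$, so the fiber is nonempty and connected. Its subset where $(A,v)\in\mathcal G$ is open, and it is relatively closed by Lemma A.5 with constant loops. It is therefore the whole fiber or empty. Call $(v,w)$ *good* or *bad* accordingly.

Through each $(A,v)$, the map $(A,v)\mapsto(v,Av)$ has the smooth local right inverse
$$(\tilde v,\tilde w)\mapsto\big(A+M(\tilde v,\tilde w-A\tilde v),\ \tilde v\big).\tag{5}$$
Hence the good pairs form an open set.

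Suppose a bad pair exists. The condition $\langle v,w\rangle>0$ is equivalent to $\|w-v\|/\|w+v\|<1$. By scaling and compactness, some bad pair $(v,w)$ minimizes this ratio. The minimum is positive by (a).

Let $\zeta(\tau)$ traverse a unit circle centered at $0$ in $(v+w)^\perp$ at constant speed. Every pair $(v+\sigma\zeta,w+\sigma\zeta)$ with $\sigma>0$ has a smaller ratio, so it is good. These loops have mean $(v,w)$. Lift them by (5) and let $\sigma\to0$. Lemma A.5 shows that $(v,w)$ is good, a contradiction. □

## B Proofs of main theorems

### B.1 Proof of Proposition 2.1

(b) Choose open neighborhoods $U_j$ of $(x_j,y_j)$ such that any choice of points $(x_j',y_j')\in U_j$ is a chain with $a<x_0'$ and $x_m'<b$. Let $c=\frac12\min_j\pi(U_j)>0$. By the portmanteau theorem, the conditions $\pi'(U_j)>c$ define a weak neighborhood $\mathcal N$ of $\pi$.

Let $\pi'\in\mathcal N$ and $\delta=\Delta\mathrm{MDP}(f;\pi')$. Each $U_j$ contains a point with $|f_0(x_j')-f_1(y_j')|\le\delta/c$. Either kind of step then gives $f_0(x_{j-1}')\le f_0(x_j')+2\delta/c$. Summing yields $f_0(a)\le f_0(b)+2m\delta/c$.

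(a) Given a cycle, choose neighborhoods as above with $U_m=U_0$. A monotone $\pi$-fair model then has $f_0(x)\le f_0(x')$ for $\pi$-almost all $(x,y),(x',y')\in U_0$. So its score distribution has an atom.

Conversely, suppose there is no cycle. Choose points $z_1,z_2,\ldots$ in $\operatorname{supp}\pi$ whose empirical measures converge to $\pi$. For each $n$, a topological sort assigns distinct ranks $r_{n,i}\in\{1/n,\dots,1\}$ to $z_1,\dots,z_n$, with $r_{n,i}<r_{n,j}$ whenever $z_i\to z_j$.

Let $\nu$ be a subsequential weak limit of $\frac1n\sum_i\delta_{(z_i,r_{n,i})}$. Its marginals are $\pi$ and the uniform law on $[0,1]$. Points of $\operatorname{supp}\nu$ are limits of atoms, and the relation $\to$ is open. Hence
$$(z,r),(z',r')\in\operatorname{supp}\nu\ \text{ and }\ z\to z'\quad\Longrightarrow\quad r\le r'.$$

Define $f_0(x)=\max\{r':(x',y',r')\in\operatorname{supp}\nu,\ x'\le x\}$, with $\max\emptyset=0$. This function is monotone and upper semicontinuous. For $(x,y,r)\in\operatorname{supp}\nu$ and $t>0$,
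$$f_0(x-t\mathbf 1)\le r\le f_0(x).$$
On each line parallel to $\mathbf 1$, $f_0$ has at most countably many jumps. By Fubini's theorem and the absolute continuity of $\mathcal P_0$, we get $r=f_0(x)$ $\nu$-almost surely. The same construction in $y$ gives a monotone $f_1$ with $r=f_1(y)$ almost surely. Thus $f$ is $\pi$-fair, and its score is uniform on $[0,1]$. □

### B.2 Proof of Theorem 3.1

By Section B.1, it suffices to exclude cycles. For $d=1$, the sum $x+y$ increases strictly along every step in $\operatorname{supp}\pi^\star$.

Let $d=2$, and suppose there is a cycle. Since $\to$ is open, we may move its nodes to points $(x_j,\nabla\varphi(x_j))$ at which $\varphi$ is differentiable. The gradients of mollifications of $\varphi$ converge at these points. After mollifying and adding a small multiple of $\|x\|^2$, we may therefore assume that $\varphi$ is smooth and strongly convex. Then $\nabla\varphi$ is a diffeomorphism of $\mathbb R^2$.

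Write $A=D^2\varphi$ and $\omega=(\sqrt{A_{11}},\sqrt{A_{22}})$. Then $\omega>0$ and
$$A^{-1}\omega=\frac{\sqrt{A_{11}A_{22}}-A_{12}}{\det A}\,\big(\sqrt{A_{22}},\sqrt{A_{11}}\big)>0.$$
In the coordinates $\sigma=x_1-x_2$ and $t=x_1+x_2$, the form $\omega_1dx_1+\omega_2dx_2$ is a positive multiple of $dt-h\,d\sigma$, where $h=(\omega_2-\omega_1)/(\omega_1+\omega_2)$.

Since $h$ is smooth and $|h|<1$, all solutions of $dt/d\sigma=h$ are global. Let $\tau(\sigma,t)$ be the value at $\sigma=0$ of the solution through $(\sigma,t)$. It is smooth, constant along solutions, and has $\partial_t\tau>0$. In the original coordinates, $\nabla\tau$ is therefore a positive multiple of $\omega$.

Consequently both $\tau$ and $\tau\circ(\nabla\varphi)^{-1}$ have strictly positive partial derivatives. So $\tau$ increases strictly along both kinds of steps, which is impossible on a cycle. □

### B.3 Proof of Theorem 3.2

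Let $\mathcal O_\kappa$ be the set of $p_0\in\mathcal D$ for which $\operatorname{supp}\pi^\star$ contains a chain with $x_0>(1-\kappa)\mathbf 1$ and $x_m<\kappa\mathbf 1$. Proposition 2.1(b) and monotonicity give (1).

**Openness.** By (OT2), small neighborhoods of the nodes of such a chain keep positive mass when $p_0$ is perturbed. So $\mathcal O_\kappa$ is open.

**Density.** Fix $p_0\in\mathcal D$ and $\epsilon>0$. Choose smooth $\tilde p_s\in\mathcal D$ with $|\log(\tilde p_s/p_s)|<\epsilon$, and let $\varphi$ be their potential from (OT3).

Divide the segment from $(1-\kappa/2)\mathbf 1$ to $(\kappa/2)\mathbf 1$ into finitely many pieces. Take them so short that, near the $j$th piece, $|\log\det D^2\varphi-d\log\lambda_j|<\epsilon$ for some constant $\lambda_j>0$.

By scaling, Lemma A.6(b) also holds for $\mathcal U=\lambda_j\mathcal U_{\infty,\epsilon}$. Take $\xi=(1,-2,0,\dots,0)$, so that $\langle\xi,-\mathbf 1\rangle>0$. By Lemma A.4(a), Lemma A.2 applies to each piece with this $\xi$, and the resulting perturbations lie in disjoint slabs. Their sum $u\in C_c^\infty(\mathcal X^\circ)$ gives a potential $\psi=\varphi+u$ with positive definite Hessian and
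$$\|\nabla u\|_\infty<\epsilon,\qquad\Big|\log\frac{\det D^2\psi}{\det D^2\varphi}\Big|<2\epsilon.$$
There is a $\psi$-chain in $\mathcal X^\circ$ from $(1-\kappa/2)\mathbf 1$ to $(\kappa/2)\mathbf 1$.

The map $\nabla\psi\circ(\nabla\varphi)^{-1}$ is the identity outside a compact subset of $\mathcal X^\circ$. Extended by the identity, it is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. So $\nabla\psi$ is a diffeomorphism of $\mathcal X^\circ$, and
$$p_0':=p_1(\nabla\psi)\det D^2\psi=\tilde p_0\cdot\frac{p_1(\nabla\varphi+\nabla u)}{\tilde p_1(\nabla\varphi)}\cdot\frac{\det D^2\psi}{\det D^2\varphi}$$
is a probability density. Each factor extends to a continuous positive function on $\mathcal X$, so $p_0'\in\mathcal D$.

By (OT1), $\nabla\psi$ is the OT map from $p_0'$ to $p_1$. Its graph lies in the support of the optimal coupling, so $p_0'\in\mathcal O_\kappa$. Since $\log p_1$ is uniformly continuous, $p_0'\to p_0$ uniformly as $\epsilon\to0$.

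**Conclusion.** By Baire's theorem, $\bigcap_{n\ge3}\mathcal O_{1/n}$ is a dense $G_\delta$ set. For $p_0$ in this set and a monotone $\pi^\star$-fair model $f$, (1) shows that $f_0$ is constant on $\mathcal X^\circ$. Then $f_1$ equals the same constant almost everywhere, and by monotonicity everywhere on $\mathcal X^\circ$. □

### B.4 Proof of Theorem 3.3

(a) The map $T^\star$ is a bi-Lipschitz bijection of $\mathcal X$, and (2) is $\pi^\star$-fair by construction. Almost everywhere, $A=DT^\star$ is symmetric with spectrum in $[1/L,L]$. Thus $\|A-\frac{L+L^{-1}}2I\|\le\frac{L-L^{-1}}2$, and
$$2d\,\partial_if_0=1+\langle\mathbf 1,Ae_i\rangle\ge1+\frac{L+L^{-1}}2-\frac{L-L^{-1}}2\sqrt d=\frac{L+1}{2L}\Big[L+1-(L-1)\sqrt d\Big]\ge0.$$
Since $f_0$ is Lipschitz, it is monotone. The same argument applies to $f_1$. The derivative of $f_0$ along $\mathbf 1$ is at least $1/2$, so the model is not constant.

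(b) For $j\in\mathbb Z$, let $a_j=\mathbf 1/(1+2^j)$ and $\epsilon_j=2^{-|j|-1}\log(1+\epsilon)$. Take $\varphi=q_I$ and $\xi=(1,-2,0,\dots,0)$. By Lemmas A.6(a) and A.4(a), Lemma A.2 applies to the segment from $a_j$ to $a_{j+1}$ with $\mathcal U=\mathcal U_{L,\epsilon_j}$.

We obtain functions $u_j$ with disjoint supports. Choose the neighborhoods so thin that they lie in $\mathcal X^\circ$ and accumulate only at the corners $0$ and $\mathbf 1$. Put $\psi=q_I+\sum_ju_j$, which is smooth on $\mathcal X^\circ$.

Each map $x+\nabla u_j$ is the gradient of a strongly convex function, so it is a diffeomorphism of $\mathbb R^d$. It fixes the complement of $\operatorname{supp}u_j$, and hence maps this support onto itself. Therefore $\nabla\psi$ is a diffeomorphism of $\mathcal X^\circ$. It is $L$-bi-Lipschitz because $D^2\psi$ has spectrum in $(1/L,L)$ and $\mathcal X^\circ$ is convex.

Set $p_0=\det D^2\psi$. This is a probability density, $|\log p_0|<\epsilon_j$ on $\operatorname{supp}u_j$, and $p_0=1$ elsewhere. Hence $p_0\in\mathcal D$ and $\|p_0-1\|_\infty<\epsilon$. By (OT1), $T^\star=\nabla\psi$.

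Concatenation gives a $\psi$-chain from $a_{-n}$ to $a_n$ for every $n\geq 1$. So $p_0\in\mathcal O_\kappa$ for every $\kappa$, and the conclusion of Section B.3 applies. □

### B.5 Proof of Theorem 3.4

**The cutoffs.** We have $|g(x)-g(y)|\le w$ $\pi$-almost surely. As a function of the value $a(y)$, the integrand in (4) is therefore nondecreasing above $t_k+w$ and nonincreasing below $t_k-w$. So truncation to $[t_k-w,t_k+w]$ does not increase $J_k$. A minimizer $a_k$ exists by the Arzelà–Ascoli theorem, and it minimizes $J_k$ among *all* $\frac12$-Lipschitz functions.

By (3), $g-a_k$ is monotone and increases strictly along $\mathbf 1$. In particular, $\{g=a_k\}$ is a null set. Define
$$f_0(x)=5w\min\{k:g(x)\le t_k\}-\tfrac52w,\qquad f_1(y)=5w\min\{k:g(y)\le a_k(y)\}-\tfrac52w.$$
Both functions are monotone and lie within $\frac72w$ of $g$.

**The swaps.** The pairs separated by the $k$th cutoff form the sets
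$$E_k^+=\{g(x)>t_k,\ g(y)\le a_k(y)\},\qquad E_k^-=\{g(x)\le t_k,\ g(y)>a_k(y)\}.$$
Let $\nu^\pm$ be the $y$-marginal of $\pi$ restricted to $E_k^\pm$. Differentiating $J_k$ at $a_k$ toward any $\frac12$-Lipschitz function $a$ gives
$$\int(a-a_k)\,d(\nu^+-\nu^-)\ge0.$$
The choices $a=a_k\pm1$ show that $\nu^+$ and $\nu^-$ have equal mass. Moreover, $2a_k$ maximizes $\int h\,d(\nu^--\nu^+)$ over $1$-Lipschitz functions $h$.

By Kantorovich–Rubinstein duality, this maximum equals the least transport cost between $\nu^+$ and $\nu^-$ for the cost $\|y^+-y^-\|$. An optimal coupling thus satisfies
$$\|y^--y^+\|=2\big(a_k(y^-)-a_k(y^+)\big)\le4w\quad\text{almost surely}.$$
Lift it to a coupling of $\pi|_{E_k^+}$ and $\pi|_{E_k^-}$. Replace the pairs $(x^+,y^+),(x^-,y^-)$ by $(x^+,y^-),(x^-,y^+)$. This preserves both marginals. Each new pair has length at most $r+4w$, and its members lie on the same side of the $k$th cutoff.

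On $E_k^\pm$ we have $|g(y)-t_k|\le w$ and $|g(x)-t_k|\le2w$ almost surely. Since the levels are $5w$ apart, different $k$ involve different pairs, and a swap at one level separates no pair at another. Performing all swaps gives a coupling $\pi'$ for which $f$ is fair and all lengths are at most $r+4w$.

**A matching function.** Partition $\mathcal X$ into finitely many Borel sets $C_i$ of diameter at most $r/2$, on each of which $f_0$ and $f_1$ are constant. Since both marginals are atomless, there is a matching function $T$ that sends mass $\pi'(C_i\times C_j)$ from $C_i$ to $C_j$. Then $f_0=f_1\circ T$ almost surely. As (3) forces $\Lambda\ge1$, we also have $\|T(x)-x\|\le2r+4w\le6\Lambda r$.

**Sharpness.** Let $d>64$ and $g=\langle\mathbf 1,\cdot\rangle$. The claim is invariant under translations and dilations, so we may work in a large cube. For a large even $N$ and $0\le j\le N$, put
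$$c_j=\sum_{i=1}^je_i-\frac{2j}d\mathbf 1,\qquad x_j=c_j-(-1)^j\frac2d\mathbf 1,\qquad y_j=c_j+(-1)^j\frac2d\mathbf 1,$$
with the index of $e_i$ read modulo $d$. Then $x_j<x_{j+1}$ for even $j$, and $y_j<y_{j+1}$ for odd $j$. Also $\|x_j-y_j\|=r:=4/\sqrt d$.

For $m=|i-j|\ge1$, with remainder $m'$ modulo $d$, decomposing along $\mathbf 1$ and $\mathbf 1^\perp$ gives
$$\|c_i-c_j\|^2=\frac{m^2}d+m'\Big(1-\frac{m'}d\Big)\ge1.$$
Hence $\|x_i-y_j\|\ge1-4/\sqrt d>1/2$ for $i\ne j$.

Let $\mathcal P_0$ and $\mathcal P_1$ be uniform on equal small balls around the $x_j$ and the $y_j$. Translating each ball to its partner is a coupling of length $r$. Any coupling with lengths at most $\sqrt d\,r/8=1/2$ must also match balls with equal indices.

For a monotone model that is fair for such a coupling, the scores on the first ball are almost surely at most those on the last. But $g(x_0)-g(x_N)=N$. For small balls this forces $\|f_0-g\|_\infty\ge(N-1)/2$, which exceeds any fixed multiple of $r$ when $N$ is large. □
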